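\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\Fmap}{\mathcal{F}_{map}}
\newcommand{\Fmod}{\mathcal{F}_{model}}
\newcommand{\LF}{\mathcal{LF}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Technical Report: An Elementary Correctness Proof for Planar Reactive Navigation Among Separated Star-Shaped and Round Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Correctness Proof for Reactive Navigation}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Vasilopoulos and Koditschek on the reactive navigation of a fully actuated robot in a convex planar workspace. The mapped obstacles are fixed and separated, and each is either smooth and star-shaped, or convex and subject to a curvature condition. The theorem states that their controller has a unique flow, avoids collisions, and reaches the goal from almost every initial placement. We verify the underlying change of coordinates one ray at a time. We then replace linearization and the stable manifold theorem by a single observation: near an undesired equilibrium of the transformed system, the distance to the goal minus the distance to the obstacle cannot increase. It follows that each obstacle traps one stationary point and at most one other orbit. Uniqueness of the flow is proved directly, since at finite sensing range the vector field need not be Lipschitz.
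\end{abstract}

\section{Introduction}

\subsection{Motivation and Prior Work}

The controller of Arslan and Koditschek \cite{AK} surrounds a robot with a convex, obstacle-free cell and moves it toward the point of that cell nearest the goal. It succeeds from almost every placement when the obstacles are separated, convex and sufficiently curved (``round''). Vasilopoulos and Koditschek \cite{VK} carried this guarantee over to environments that also contain star-shaped obstacles. Adapting a construction of Rimon and Koditschek \cite{RK}, they deform each star into a disk and pull the controller back through the deformation. Their central result is \cite[Theorem~1]{VK}. Later versions of the architecture \cite{V20a,V20b} admit more general shapes and keep the same controller in the deformed space.

The proof in \cite{VK} computes the trace and determinant of the Jacobian of the deformation and applies a global criterion involving boundary components to obtain a diffeomorphism. It inverts this Jacobian along the obstacle boundaries to obtain safety. It then quotes from \cite{AK} the Lipschitz continuity of the model field and the nondegeneracy of its saddles, and ends with LaSalle's principle and the thinness of stable manifolds. Much of the work is thus done in \cite{AK}, through the differentiability theory of projections onto moving convex sets and a linearization of the closed loop.

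Related controllers have been analyzed with similar tools. Smaili and Berkane \cite{SB} adopt the same curvature condition and also linearize. They remark that the condition confines an obstacle to the ball about the goal through its stationary point, a fact that we prove and use. Berkane \cite{Be}, for spherical obstacles, and Reis and Aguiar \cite{RA}, for quadratic program controllers, show that undesired equilibria are unstable by means of monotone functions, in the tradition of Chetaev \cite{Ch}. Instability alone, however, does not make a region of attraction null.

\subsection{Contributions and Organization of the Paper}

We prove \cite[Theorem~1]{VK} under its separation, smoothness and curvature hypotheses, without quoting any result of \cite{AK} or \cite{VK}. The main step concerns a robot at $y$ in the deformed space, with the goal at the origin. Let $d$ be its distance to an obstacle and $n=\nabla d$. Near the stationary point $s$ behind that obstacle, its velocity has the form $k(\mu n-y)$ with $k,\mu>0$. Hence
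\begin{equation}\label{eq:key}
\frac{d}{dt}\bigl(|y|-d\bigr)
=k\Bigl(\frac{y}{|y|}-n\Bigr)\cdot(\mu n-y)
=-k\,(\mu+|y|)\Bigl(1-\frac{y\cdot n}{|y|}\Bigr)\le 0 .
\end{equation}
But $|y|-d$ attains its \emph{maximum} exactly on the outward normal ray at $s$. A trajectory can therefore converge to $s$ only along that ray. This is a Chetaev-type argument, although we know of no earlier use of this function for the purpose. It identifies the exceptional set without differentiating the vector field.

Two other parts of the proof also become short. The deformation preserves rays, so one scalar derivative shows that it is a diffeomorphism. Safety holds because Euler steps never leave the convex cell, which is the classical idea behind Nagumo's theorem \cite{Na}.

Our longest argument is for uniqueness of the flow. It replaces an appeal to Lipschitz continuity, which can fail at finite sensing range (Remark~\ref{rem:lip}). There we patch estimates across active constraints in the spirit of Hager \cite{Ha}, and use the idea of Cid and Tojo \cite{CT} that a Lipschitz bound along a transversal foliation is enough. Beyond calculus and basic convexity, the paper uses only Gronwall's inequality and the Arzel\`a--Ascoli theorem.

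Section~\ref{sec:problem} lists the hypotheses. Section~\ref{sec:layers} treats the change of coordinates, and Section~\ref{sec:controller} treats the controller and ends with the theorem. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app} contains the proofs of the supporting results. The differential drive extension \cite[Theorem~2]{VK} is a separate statement and is not considered here.

\section{Problem Formulation}\label{sec:problem}

A disk robot of radius $r>0$ obeys $\dot x=u$ in a compact convex workspace in $\mathbb{R}^2$. The centers of the placements that fit in the workspace form a compact convex set $Q$. All obstacles are dilated by $r$, so the robot is treated as a point. We write $|\cdot|$ for the Euclidean norm, $\overline B(x,\rho)$ for a closed disk, and $\Pi_C$ for the nearest point projection onto a closed convex set $C$.

There are $N$ convex obstacles $K_i=C_i+\overline B(0,r)$, with $C_i$ compact and convex. There are also $M$ star-shaped obstacles $\{\beta_j\le0\}$, with $\beta_j$ smooth. Each star has a center $x_j^*$, where $\beta_j<0$, and a neighborhood $S_j=\{\beta_j<\varepsilon_j\}$ with $\varepsilon_j>0$. The freespace is the compact set
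\[
\Fmap=Q\setminus\Bigl(\bigcup_{i=1}^N\inte K_i\;\cup\;\bigcup_{j=1}^M\{\beta_j<0\}\Bigr).
\]
We choose coordinates so that the goal $x_d\in\Fmap$ is the origin.

\begin{assumption}\label{as:sep}
\begin{enumerate}[label=\alph*)]
\item The sets $K_1,\dots,K_N,S_1,\dots,S_M$ are pairwise disjoint and lie in $\inte Q$, and no $S_j$ contains the goal.
\item $(x-x_j^*)\cdot\nabla\beta_j(x)>0$ whenever $0\le\beta_j(x)<\varepsilon_j$.
\end{enumerate}
\end{assumption}

This is the part of \cite[Assumption~1]{VK} that we need, together with the clearance among the convex obstacles and from the outer wall. That clearance belongs to the setting of \cite{AK}, and \cite{VK} also uses it when taking the deformation to be the identity on the wall.

The second hypothesis is the curvature condition \cite[Assumption~2]{AK}, which \cite{VK} imposes on the convex obstacles. Let $\mathcal G_i$ be the set of points $s\ne0$ of $\partial K_i$ at which the outward unit normal is $s/|s|$.

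\begin{assumption}\label{as:curv}
For $i\le N$ and $s\in\mathcal G_i$, the projection $\Pi_{C_i}$ has a Jacobian $J$ at $s$, and
\[
J\prec\frac{|\Pi_{C_i}(s)|}{r+|\Pi_{C_i}(s)|}\,I .
\]
\end{assumption}

Geometrically, $\partial K_i$ is more curved at $s$ than the circle through $s$ centered at the goal. Both assumptions are in force throughout.

\section{The Model Layer and Its Associated Transformation}\label{sec:layers}

\subsection{Description of the Model Layer}

Choose $\rho_j>0$ so that $K_{N+j}:=\overline B(x_j^*,\rho_j)$ lies in $\{\beta_j<0\}$. Replacing each star by this disk gives
\[
\Fmod=Q\setminus\bigcup_{i=1}^{N+M}\inte K_i .
\]
The model obstacles are pairwise disjoint subsets of $\inte Q$. All have the form $K_i=C_i+\overline B(0,r_i)$, where $r_i=r$ for $i\le N$, while $C_{N+j}=\{x_j^*\}$ and $r_{N+j}=\rho_j$. We define $\mathcal G_i$ for the disks as before. For $y\notin C_i$ put
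\[
d_i(y)=|y-\Pi_{C_i}(y)|-r_i,\quad
n_i(y)=\frac{y-\Pi_{C_i}(y)}{|y-\Pi_{C_i}(y)|},\quad
p_i(y)=y-d_i(y)\,n_i(y).
\]
Recall that $\Pi_C$ is $1$-Lipschitz and satisfies $(y-\Pi_C(y))\cdot(q-\Pi_C(y))\le0$ for $q\in C$, and that $\nabla d_i=n_i$. Thus $n_i$ is locally Lipschitz and $\partial K_i=\{d_i=0\}$ is a $C^1$ curve. The point $p_i(y)$ lies on this curve, and the outward normal there is $n_i(y)$. For $y\in\Fmod$, it is the point of $K_i$ nearest to $y$, at distance $d_i(y)$.

\subsection{The Map Between the Layers}

\subsubsection{Construction}
Let $\eta_j(\chi)=\exp\bigl(1/\varepsilon_j-1/(\varepsilon_j-\chi)\bigr)$ for $\chi<\varepsilon_j$, and $\eta_j(\chi)=0$ otherwise. This function is smooth, with $\eta_j(0)=1$ and $\eta_j'<0$ on $[0,\varepsilon_j)$. With the switches $\sigma_j=\eta_j\circ\beta_j$, the map of \cite{VK} is
\begin{equation}\label{eq:h}
h(x)=x+\sum_{j=1}^M\sigma_j(x)\Bigl(\frac{\rho_j}{|x-x_j^*|}-1\Bigr)(x-x_j^*).
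\end{equation}

\subsubsection{Qualitative Properties}
Inside $S_j$, this map only slides points along the rays from $x_j^*$, and it keeps their order on each ray.

\begin{proposition}\label{prop:h}
The map $h$ is a diffeomorphism of $\Fmap$ onto $\Fmod$ that fixes the goal.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:layers}.
\end{proof}

\section{Reactive Controller}\label{sec:controller}

\subsection{Construction}

Fix a gain $k>0$ and a range $2\ell>0$ for the virtual sensor of the model layer. The sensor reports the nearest point of each obstacle in range; occlusions are not modeled. Any $\ell>\diam Q$ represents unlimited range.

Let $m_i(y)=\frac12(y+p_i(y))$, and let $L_i(y)$ be the line through $m_i(y)$ perpendicular to $n_i(y)$. The local freespace of \cite{AK} is the Voronoi cell of $y$ against the points $p_i(y)$, truncated at half the sensing range:
\begin{equation}\label{eq:LF}
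\LF(y)=\bigl\{q\in Q:\ |q-y|\le\ell,\ \ (q-m_i(y))\cdot n_i(y)\ge0\ \text{ for all } i\bigr\}.
\end{equation}
This set is compact and convex. For $y\in\Fmod$, the $i$-th half-plane contains $y$ and misses $\inte K_i$, so
\begin{equation}\label{eq:sandwich}
y\in\LF(y)\subseteq\Fmod .
\end{equation}
The projected goal, the model field and the controller of \cite{VK} are
\begin{equation}\label{eq:u}
P(y)=\Pi_{\LF(y)}(0),\qquad v(y)=k\,(P(y)-y),\qquad u(x)=[D_xh]^{-1}\,v(h(x)).
\end{equation}

\begin{remark}\label{rem:online}
As in the convergence proof of \cite{VK}, $u$ is a single vector field on $\Fmap$, so the list of obstacles is fixed. Evaluating $u(x)$ requires only the star, if any, with $x\in S_j$, and the points $p_i(y)$ within $2\ell$ of $y=h(x)$. Indeed, a half-plane with $d_i(y)\ge2\ell$ contains $\overline B(y,\ell)$. Our results, applied to the complete environment, therefore describe a robot that builds its map online, provided that its sensor supplies these data in time. This is the purpose of the range conditions in \cite{VK}. It suffices that each star be recognized before the robot enters $S_j$ and that the physical sensor range exceed $2\ell+r+\max_{\Fmap}|h(x)-x|$.
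\end{remark}

\subsection{Qualitative Properties}

By a \emph{solution} we mean a $C^1$ curve in $\Fmod$, defined on a time interval, with $\dot y=v(y)$. An \emph{orbit} is the image of a maximal solution.

\begin{lemma}\label{lem:unique}
The field $v$ is continuous on $\Fmod$. Two solutions that agree at one time agree at all earlier and later times at which both are defined.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:controller}.
\end{proof}

Safety and descent both come from \eqref{eq:sandwich}. The descent inequality is the one used in \cite{AK,VK}.

\begin{proposition}\label{prop:inv}
Every point of $\Fmod$ is the initial value of a solution defined for all $t\ge0$. Along it,
\begin{equation}\label{eq:descent}
\frac{d}{dt}|y|^2\le-\frac2k\,|v(y)|^2
\qquad\text{and}\qquad
d_i(y(t))\ge e^{-kt/2}\,d_i(y(0)).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:controller}.
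\end{proof}

The next lemma is the only place where the curvature condition is used.

\begin{lemma}\label{lem:zeros}
Each $K_i$ has a unique point $s_i$ farthest from the goal, and $\mathcal G_i=\{s_i\}$. Every zero of $v$ is one of $0,s_1,\dots,s_{N+M}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:controller}.
\end{proof}

Identity \eqref{eq:key} now determines which solutions miss the goal.

\begin{proposition}\label{prop:basin}
Every solution on $[0,\infty)$ converges to the goal or to some $s_i$. The initial values attracted to $s_i$ consist of the stationary point $s_i$ and at most one other orbit.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:controller}.
\end{proof}

We arrive at \cite[Theorem~1]{VK}, with a description of the exceptional set added. As there, continuous differentiability of the flow refers to the time variable.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sep} and~\ref{as:curv} hold, let $k,\ell>0$, and let $u$ be given by \eqref{eq:h}, \eqref{eq:LF} and \eqref{eq:u}. Then $\dot x=u(x)$ has a unique continuously differentiable flow, defined for all $t\ge0$, under which $\Fmap$ is positively invariant. The quantity $|h(x)-x_d|$ strictly decreases along every nonconstant trajectory. The trajectory converges to $x_d$ for all initial placements outside a set of measure zero, which consists of one stationary point and at most one other orbit for each obstacle.
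\end{theorem}

\begin{proof}
By Proposition~\ref{prop:h} and the chain rule, a curve $x(t)$ in $\Fmap$ satisfies $\dot x=u(x)$ exactly when $h(x(t))$ is a solution. Lemma~\ref{lem:unique} and Proposition~\ref{prop:inv} therefore give existence, uniqueness and invariance. Continuous dependence on the initial value follows from uniqueness by the Arzel\`a--Ascoli theorem.

By uniqueness, a nonconstant solution never meets a zero of $v$, so the descent in \eqref{eq:descent} is strict. Proposition~\ref{prop:basin} describes the placements that are not attracted to $x_d$. They form finitely many points and $C^1$ curves, and so have planar measure zero. \qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

Under Assumptions~\ref{as:sep} and~\ref{as:curv}, the guarantee of \cite{VK} for a fully actuated robot follows from uniqueness of the flow and three monotone quantities. These are the deformed radius along a ray, the model distance to the goal, and that distance minus the distance to a nearby obstacle. The curvature condition serves only to make each $\mathcal G_i$ a single point, and the theorem remains true if that property is assumed instead. It would be interesting to find an analogue of \eqref{eq:key} for the differential drive controller, whose velocity is tied to the robot's heading.

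\begin{thebibliography}{12}

\bibitem{AK}
Arslan, O., Koditschek, D.E.: Sensor-based reactive navigation in unknown convex sphere worlds. In: 12th Workshop on the Algorithmic Foundations of Robotics (2016). Journal version: Int. J. Robotics Research \textbf{38}, 196--223 (2019)

\bibitem{Be}
Berkane, S.: Navigation in unknown environments using safety velocity cones. arXiv:2007.06649 (2020)

\bibitem{Ch}
Chetaev, N.G.: The Stability of Motion. Pergamon Press (1961)

\bibitem{CT}
Cid, J.\'A., Tojo, F.A.F.: A Lipschitz condition along a transversal foliation implies local uniqueness for ODEs. arXiv:1801.01724 (2018)

\bibitem{Ha}
Hager, W.W.: Lipschitz continuity for constrained processes. SIAM J. Control Optim. \textbf{17}, 321--338 (1979)

\bibitem{Na}
Nagumo, M.: \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen. Proc. Phys.-Math. Soc. Japan \textbf{24}, 551--559 (1942)

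\bibitem{RA}
Reis, M.F., Aguiar, A.P.: On the stability of undesirable equilibria in the quadratic program framework for safety-critical control. arXiv:2402.08027 (2024)

\bibitem{RK}
Rimon, E., Koditschek, D.E.: The construction of analytic diffeomorphisms for exact robot navigation on star worlds. Trans. Amer. Math. Soc. \textbf{327}, 71--116 (1991)

\bibitem{SB}
Smaili, L., Berkane, S.: Real-time sensor-based feedback control for obstacle avoidance in unknown environments. arXiv:2403.08614 (2024)

\bibitem{VK}
Vasilopoulos, V., Koditschek, D.E.: Technical report: Reactive navigation in partially known non-convex environments. arXiv:1807.08432 (2018)

\bibitem{V20a}
Vasilopoulos, V., Pavlakos, G., Schmeckpeper, K., Daniilidis, K., Koditschek, D.E.: Reactive navigation in partially familiar planar environments using semantic perceptual feedback. arXiv:2002.08946 (2020)

\bibitem{V20b}
Vasilopoulos, V., et al.: Technical report: Reactive semantic planning in unexplored semantic environments using deep perceptual feedback. arXiv:2002.12349 (2020)

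\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:layers}}\label{app:layers}

\begin{proof}[of Proposition~\ref{prop:h}]
Outside the sets $S_j$, and in particular at the goal, the two layers coincide, $h(x)=x$ and $D_xh=I$. Fix $j$, drop the index, and use polar coordinates $(\lambda,\theta)$ about $x^*$.

On each ray, $\beta$ is negative for $\lambda\le\rho$, and it eventually reaches $\varepsilon$ because $S$ is bounded. By Assumption~\ref{as:sep}(b), it crosses each level in $[0,\varepsilon)$ only upward. So the ray meets $\{\beta<0\}$ in an interval $[0,\lambda_0)$ and $S\cap\Fmap$ in an interval $[\lambda_0,\lambda_1)$, with $\rho<\lambda_0<\lambda_1$. On the latter interval $h$ is $(\lambda,\theta)\mapsto(g,\theta)$, where
\[
g=(1-\sigma)\lambda+\sigma\rho,\qquad
\partial_\lambda g=(1-\sigma)-(\lambda-\rho)\,\eta'(\beta)\,\partial_\lambda\beta>0 .
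\]
Since $\sigma=1$ at $\lambda_0$ and $\sigma=0$ at $\lambda_1$, the function $g$ maps $[\lambda_0,\lambda_1)$ bijectively onto $[\rho,\lambda_1)$. Hence $h$ maps $S\cap\Fmap$ bijectively onto $S\cap\Fmod$, and its Jacobian determinant in polar coordinates is $\partial_\lambda g\neq0$.

Thus $h$ is a smooth bijection between the layers, with invertible differential. Its inverse is continuous by compactness and smooth by the inverse function theorem. \qed
\end{proof}

\subsection{Proofs for Section~\ref{sec:controller}}\label{app:controller}

We write $\tau_i$ for $n_i$ rotated by a right angle.

\begin{proof}[of Lemma~\ref{lem:unique}]
Fix $y_0\in\Fmod$. Let $U$ be the intersection of $Q$ with a small closed disk about $y_0$, shrunk as needed below. The convex set $U$ may overlap an obstacle slightly, but it avoids every $C_i$, so \eqref{eq:LF} makes sense on it.

\smallskip\noindent\emph{Continuity.}
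Some $q_0\in Q$ satisfies all the inequalities in \eqref{eq:LF} strictly, for all $y\in U$. Take $q_0=y_0$ if $y_0$ touches no obstacle, and move it slightly along $n_i(y_0)$ if $y_0\in\partial K_i$. Now let $y_\nu\to y$ in $U$ and $0<\delta<1$. The point $(1-\delta)P(y)+\delta q_0$ satisfies the inequalities strictly at $y$, so it lies in $\LF(y_\nu)$ for large $\nu$. Letting $\delta\to0$, we see that every limit point of $P(y_\nu)$ has norm at most $|P(y)|$. It also lies in $\LF(y)$, so it equals $P(y)$.

\smallskip\noindent\emph{Candidates for $P$.}
Let $A=\{i:P(y_0)\in L_i(y_0)\}$. By continuity, for $y\in U$ the point $P(y)$ lies on no line $L_i(y)$ with $i\notin A$. We claim that $P(y)$ is one of the following points, where $i\ne j$ belong to $A$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item the point of $\overline B(y,\ell)$ nearest to $0$;
\item the point of $L_i(y)$ nearest to $0$;
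\item the intersection of $L_i(y)$ and $L_j(y)$;
\item one of the two points of $L_i(y)\cap\partial Q$;
\item one of the points $m_i\pm b_i\tau_i$, where $b_i=\sqrt{\max(0,\ell^2-d_i^2/4)}$.
\end{enumerate}
If $P(y)$ lies on no line, it minimizes the norm over $Q\cap\overline B(y,\ell)$. It is then (i), since that point lies on the segment $[0,y]\subseteq Q$. If $P(y)\in L_i(y)$, then either it is (ii), or a second constraint is active, which gives (iii), (iv) or (v).

Candidates (i) and (ii) are Lipschitz functions of $y\in U$. For (iii), the feet $m_i(y_0)$ and $m_j(y_0)$ of the perpendiculars from $y_0$ to the two lines differ, because $K_i\cap K_j=\emptyset$. So the lines are distinct at $y_0$. As they share the point $P(y_0)$, they are not parallel, and Cramer's rule shows that (iii) is Lipschitz on $U$.

For (iv), note that $m_i(y_0)\in\inte Q$, since $p_i(y_0)\in\inte Q$. The gauge $\gamma$ of $Q$ centered at $m_i(y_0)$ is convex and Lipschitz, vanishes at that point, and equals $1$ exactly on $\partial Q$. For either sign, the convex function $\lambda\mapsto\gamma(m_i(y)\pm\lambda\tau_i(y))$, $\lambda\ge0$, starts below $\frac12$ and reaches $1$ at some $\lambda(y)\le\diam Q$. From there on its slope is at least $1/(2\diam Q)$. Replacing $y$ by $y'$ changes its values on $[0,\diam Q]$ by $O(|y-y'|)$. Hence $|\lambda(y)-\lambda(y')|=O(|y-y'|)$.

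For (v), we have $\frac12d_i(y_0)\le|P(y_0)-y_0|\le\ell$, so $b_i$ is Lipschitz on $U$ unless $d_i(y_0)=2\ell$. Call this the \emph{tangent case}. It forces $P(y_0)=m_i(y_0)$, so it occurs for at most one index $i\in A$. For that index, suppose $y,y'\in U$ and $d_i(y)=d_i(y')$. Since $\nabla d_i$ is Lipschitz, Rolle's theorem shows that $d_i$ varies by $O(|y-y'|^2)$ on the segment $[y,y']$. So $b_i$ varies by $O(|y-y'|)$ there.

\smallskip\noindent\emph{Uniqueness.}
Take $y,y'\in U$, with $d_i(y)=d_i(y')$ in the tangent case. Each candidate maps $[y,y']$ to a set of diameter $O(|y-y'|)$. These finitely many sets cover the connected set $P([y,y'])$. Its diameter is therefore at most the sum of theirs, as one sees by projecting onto a line. Thus, with a constant $\Lambda$ independent of the pair,
\begin{equation}\label{eq:lip}
|v(y)-v(y')|\le\Lambda\,|y-y'| .
\end{equation}
Let two solutions pass through $y_0$ at time $t_0$. Outside the tangent case, \eqref{eq:lip} and Gronwall's inequality show that they agree near $t_0$.

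In the tangent case, $n_i\cdot v=-k\ell$ at $y_0$, so near $t_0$ both solutions can be parametrized by $z=d_i(y)$. They then satisfy
\[
\frac{dy}{dz}=\frac{v}{n_i\cdot v},\qquad \frac{dt}{dz}=\frac1{n_i\cdot v}.
\]
At equal values of $z$ the estimate \eqref{eq:lip} applies. Gronwall's inequality for the first equation shows that the two curves coincide, and the second equation shows that their timing does too.

The set of times at which two solutions agree is therefore both open and closed in their common interval. \qed
\end{proof}

\begin{remark}\label{rem:lip}
The tangent case cannot be omitted. Take a large $Q$ and a single obstacle $\overline B(c,\rho)$. Let $n,\tau$ be orthonormal, with $n$ close to $c/|c|$ and $w=-c\cdot\tau>0$ small, and consider $y=c+(\rho+d)n$. For $d=2\ell$, the point $P(y)$ is candidate (i), and $v\cdot\tau=k\ell w/|y|\le kw/2$. For $d=2\sqrt{\ell^2-w^2}$, it is candidate (ii), and $v\cdot\tau=kw$. These two placements are $O(w^2)$ apart, so $v$ is not locally Lipschitz.
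\end{remark}

\begin{proof}[of Proposition~\ref{prop:inv}]
For $0<\delta\le1/k$, the Euler step from $y$ to $y+\delta v(y)$ lies in $[y,P(y)]\subseteq\LF(y)\subseteq\Fmod$. So the Euler polygons stay in the compact set $\Fmod$, on which $v$ is continuous. As in Peano's existence theorem, Arzel\`a--Ascoli gives a subsequence that converges, as $\delta\to0$, to a solution on $[0,\infty)$.

Since $y\in\LF(y)$, the projection inequality gives $P\cdot(y-P)\ge0$. Hence
\[
y\cdot v=-k\,|y-P|^2-k\,P\cdot(y-P)\le-|v|^2/k .
\]
Since $P\in\LF(y)$, we also have $\dot d_i=k\,n_i\cdot(P-y)\ge k\,n_i\cdot(m_i-y)=-kd_i/2$. These two inequalities give \eqref{eq:descent}. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:zeros}]
Suppose $P(y)=y\ne0$. If $y$ touched no obstacle, then $(1-\delta)y$ would lie in $\LF(y)$ for small $\delta>0$, contradicting the minimality of $|P(y)|$. So $y\in\partial K_i$ for some $i$. Near $y$, the cell $\LF(y)$ is then just the half-plane $(q-y)\cdot n_i(y)\ge0$. Minimality forces $y=|y|\,n_i(y)$, that is, $y\in\mathcal G_i$.

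Every point of $K_i$ farthest from $0$ also belongs to $\mathcal G_i$. It remains to show that $\mathcal G_i$ has at most one point.

Let $s\in\mathcal G_i$. Then $\Pi_{C_i}(s)=(|s|-r_i)\,n_i(s)$. This point has norm at least $r_i$, because $0\notin\inte K_i$, so its norm is $|s|-r_i$. Assumption~\ref{as:curv} now gives
\[
\tau_i\cdot J\tau_i<1-r_i/|s| .
\]
The same inequality holds for the disks, where $J=0$. Parametrize $\partial K_i$ by arclength as $c$, with $c'=\tau_i$, and put $\psi=\frac12|c|^2$. Along the curve, $\psi'=c\cdot\tau_i$ and $n_i=(c-\Pi_{C_i}(c))/r_i$. At $s$, therefore,
\[
\psi''=1+s\cdot\tau_i'=1-|s|\,n_i'\cdot\tau_i
=1-\frac{|s|}{r_i}\,(1-\tau_i\cdot J\tau_i)<0 .
\]
The part of $\partial K_i$ where $c\cdot n_i>0$ is a single arc: it consists of the exit points of the rays from $0$ that meet $\inte K_i$, and these rays form a sector. The critical points of $\psi$ on this arc are exactly the points of $\mathcal G_i$, and all of them are strict local maxima. Two of them would have a local minimum between them, which is impossible. \qed
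\end{proof}

\begin{proof}[of Proposition~\ref{prop:basin}]
By \eqref{eq:descent}, the function $t\mapsto|v(y(t))|^2$ is integrable on $[0,\infty)$. It is also uniformly continuous, so it tends to zero. Hence $y(t)$ approaches the zero set of $v$. That set is finite by Lemma~\ref{lem:zeros}, so $y(t)$ converges to $0$ or to some $s_i$.

Fix $i$ and drop the index. Put $\mu(y)=y\cdot n-d/2$. When $\mu>0$, the point of the $i$-th half-plane nearest to $0$ is $\mu n$. At $y=s$ we have $\mu=|s|>0$ and $\mu n=s$. This point lies in $\inte Q$ and satisfies all the other inequalities in \eqref{eq:LF} strictly. So for $y$ near $s$,
\begin{equation}\label{eq:local}
P(y)=\mu n,\qquad v(y)=k(\mu n-y),\qquad \mu>0 .
\end{equation}
In particular $v(s)=0$, and \eqref{eq:key} holds near $s$.

Suppose $y(t)\to s$. By \eqref{eq:key}, the function $|y|-d$ is eventually nonincreasing, and its limit is $|s|$. Since $p(y)\in K$ and $s$ is the farthest point of $K$, for all large $t$ we have
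\[
|s|\;\le\;|y|-d\;=\;|y|-|y-p(y)|\;\le\;|p(y)|\;\le\;|s| .
\]
Equality holds throughout. Uniqueness of the farthest point gives $p(y)=s$, so $n=s/|s|$ and $y=s+d\,n$. Then \eqref{eq:local} reduces to $\dot y=-\frac k2(y-s)$. Therefore, for some $a\ge0$ and all large $t$,
\[
y(t)=\bigl(1+a\,e^{-kt/2}\bigr)\,s .
\]
If $a=0$, then $y\equiv s$ by Lemma~\ref{lem:unique}. Any two solutions with $a>0$ eventually agree after a time shift, so by the same lemma they lie on a single orbit. \qed
\end{proof}

\end{document}
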